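# Online co-operative caching with upload/download limits: the price of asymmetric plans

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider content delivery through $n$ co-operating end-nodes on tiered broadband plans. Node $i$ stores $s_i$ unit-size objects, and can upload $u_i$ and download $d_i$ objects per billing epoch for free. Further traffic is charged at no less than the central server's price. Earlier guarantees for this model need a demand forecast and cover one epoch. We give online algorithms that use no forecast. We compare them, over any number of epochs, with the best schedule that knows every future request.

For plans with $s_i\le u_i\le d_i\le\rho u_i$, we determine up to constant factors how the best competitive ratio depends on the blow-up $b$ in storage and limits. A blow-up of $O(\rho/\varepsilon)$ gives ratio $2+\varepsilon$, independently of $n$, and the constant 2 is optimal. A finite ratio first becomes possible at blow-up $\Theta(\min\{\rho,\sqrt n\})$. For $b$ between order $\sqrt n$ and order $\min\{\rho,n\}$, the best ratio is $\Theta(n/b)$. The algorithms are deterministic, and these lower bounds also hold for randomized algorithms.

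## I. Introduction

A provider of video or software downloads can relieve its servers by letting set-top boxes and hot-spots serve one another. Such devices have commodity connections, on which traffic is free up to a monthly limit and expensive afterwards. The provider would like to use up the free allowances before paying for anything.

Jaiswal, Majumder, Naidu and Shrivastava [1] formalized this setting. Their coordinator forecasts the demand for the next epoch and computes a placement by LP rounding, with a constant blow-up in storage and upload limits. Their approximation bound concerns the serving cost of one epoch. When the cost of filling the caches is included, the bound is relative to a fractional solution found by branch and bound. They leave forecasting aside and give no guarantee across epochs, though they expect knowledge of later epochs to be of little help.

We ask how much knowledge of the future is worth in this model. To find out, we compare a coordinator that knows nothing in advance with one that knows everything. Two features separate this question from ordinary paging.

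- Uploads run out. A node with a large disk and a small plan should hold only rarely requested objects, and we do not know which these are.
- Local hits are free. A coordinator that knows the future can push an object to exactly the nodes that will want it, while a cheap source has it.

We show that the first feature costs only a constant blow-up. The cost of the second is governed by the ratio of download to upload limits.

### A. Contributions

Call a system *$\rho$-asymmetric* if $s_i\le u_i\le d_i\le\rho u_i$ at every cache. Caches may otherwise differ arbitrarily. Throughout, objects have unit size, the server's price is at most every overage price, and any free allowance of the server covers the whole horizon.

- For $\rho$-asymmetric systems we obtain ratio $2+\varepsilon$ with blow-up $O(\rho/\varepsilon)$ (Theorem V.1). All placement and replacement traffic is counted. For bounded $\rho$, this confirms the expectation of [1] up to a constant blow-up.
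- For the same systems we obtain ratio $O(\lceil n/p\rceil)$ with blow-up $O(p)$, for any integer $p\ge\sqrt n$ and however large $\rho$ is (Theorem VI.1).
- We prove matching lower bounds. Below a blow-up of order $\min\{\rho,\sqrt n\}$, no finite ratio is possible. Theorem VI.2 states the whole trade-off.
- We show that the constant blow-up result fails if either $s_i\le u_i$ or $u_i\le d_i$ is dropped. The second statement is proved for deterministic algorithms.

The results are theoretical. The hidden constants are large, and we have not optimized them.

## II. RoadMap

Section III defines the online problem and states the lower bounds. Section IV reviews earlier work. Section V builds a shared pool from the spare capacity of the caches and uses it for balanced plans. Section VI adds a broadcast mechanism for asymmetric plans, and Section VII lists open questions. The lower bounds are proved in the Appendix.

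## III. System Model and Problem Formulation

A server $C_0$ holds every object. Caches $C_1,\dots,C_n$ start empty, and a coordinator directs all traffic. Time is divided into epochs. At the start of each epoch the limits of the caches are renewed and their contents are kept. Objects have unit size; a larger file can be treated as a run of unit chunks.

### A. Problem Formulation

A *transfer* copies an object from a node that holds it to another cache, which may store it. It counts as one upload and one download. Evictions are free.

A request $(j,o)$ is served either *locally*, if $C_j$ holds $o$, or by a transfer of its own to $C_j$. A *schedule* serves the requests in order, each in its epoch, and may make further transfers at any time.

**Table I. List of symbols**

| Symbol | Meaning |
|---|---|
| $s_i,u_i,d_i$ | storage, upload limit and download limit of $C_i$ (positive integers) |
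| $s(F)$, $S$ | total storage of a set $F$ of caches, and of all caches |
| $\alpha_i,\beta_i$ | prices of excess upload and download |
| $\alpha_0,u_0$ | price and free allowance of the server |
| $\hat u_{ie},\hat d_{ie}$ | uploads and downloads of $C_i$ in epoch $e$ |
| $M_e$ | uploads of the server in epoch $e$ |

The cost of a schedule is
$$\alpha_0\Big(\sum_e M_e-u_0\Big)^+ +\sum_e\sum_{i\ge1}\Big(\alpha_i(\hat u_{ie}-u_i)^+ +\beta_i(\hat d_{ie}-d_i)^+\Big).$$
For one epoch this is the cost in [1]. The allowance $u_0\ge0$ covers the whole horizon. We assume $0<\alpha_0\le\alpha_i,\beta_i$; the formulation in [1] compares the server's price only with the upload prices.

An algorithm has *blow-up* $b\ge1$ if it works, and is charged, with all $s_i,u_i,d_i$ and $u_0$ multiplied by $b$. It has *ratio* $r$ if on every request sequence its expected cost is at most $r\cdot\mathrm{OPT}$ plus a constant that depends only on the system. Here OPT is the least cost of a schedule without blow-up. Our algorithms need no additive constant.

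**Online Data Placement Problem:** Given the system and a blow-up $b$, serve each request before seeing the next, with the smallest possible ratio.

Let $R(n,\rho,b)$ be the infimum of the ratios achievable on every $\rho$-asymmetric system of $n$ caches.

### B. Solution Approach

We first state what cannot be done. The next two lemmas are proved in the Appendix.

**Lemma III.1.** *The following hold even for randomized algorithms.*

*(a) If $b\le\min\{\rho,\sqrt n\}/16$, then $R(n,\rho,b)=\infty$.*

*(b) If $b\le\min\{\rho,n\}/16$, then $R(n,\rho,b)\ge 3(n-1)/(40b)$.*

*(c) For every fixed $b$, $\liminf_{n\to\infty}R(n,1,b)\ge2$.*

**Lemma III.2.** *Fix an integer blow-up $b$.*

*(a) There is a two-cache system with $u_i=d_i$ on which no online algorithm has a finite ratio.*

*(b) For some $n$, the best deterministic ratio is unbounded over the $n$-cache systems with $s_i\le d_i\le u_i$.*

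For the upper bounds, fix any schedule without blow-up and call it the *reference*. From now on $M_e$, $\hat u_{ie}$ and $\hat d_{ie}$ describe the reference. Put
$$X_e=M_e+\sum_{i\ge1}\big((\hat u_{ie}-u_i)^+ +(\hat d_{ie}-d_i)^+\big),\qquad X=\sum_eX_e .$$
The algorithms do not know these quantities. The next lemma lets us ignore prices.

**Lemma III.3.** *Suppose an algorithm with blow-up $b\ge\gamma$ makes at most $\gamma X$ server uploads and respects the enlarged upload limits of the caches. Suppose it exceeds the enlarged download limit of $C_i$ in epoch $e$ by at most $\gamma'(\hat d_{ie}-d_i)^+$. Then it costs at most $\gamma+\gamma'$ times the reference.*

*Proof.* Its server cost is at most $\gamma\alpha_0(X-u_0)^+$. Since $\alpha_0\le\alpha_i,\beta_i$, this is at most $\gamma$ times the cost of the reference. Its download cost is at most $\gamma'$ times that of the reference. ∎

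## IV. Related work

Static placement with known demands is studied by Guha and Munagala [2], by Baev, Rajaraman and Swamy [3], and recently by Etesami [4]. Tiered prices with free local hits come from [1]. We borrow from [1, 2] the device of limiting each stored copy to about $u_i/s_i$ uploads.

Sleator and Tarjan [5] showed that FIFO and LRU have constant ratio when given a constant factor more storage. Lemma V.1(b) is a form of their bound. Stacking caches of geometrically growing size is standard for memory hierarchies [6]. Acting once a counter of accesses reaches a threshold goes back to snoopy caching [7].

Distributed paging [8] and hierarchical co-operative caching [9] are online problems whose objective is total communication cost. For the latter, Li et al. obtain a constant ratio with a blow-up linear in the depth of the hierarchy, and show that a constant blow-up does not suffice. Nodes in these models have no traffic limits.

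The closest online work is by Meyer auf der Heide, Vöcking and Westermann [10], who minimize congestion under memory constraints. They obtain a constant ratio for the congestion at the memory modules of a complete network, and Theorem V.1 is in the same spirit. Our nodes have separate upload and download limits, renewed every epoch, and the objective is the bill beyond those limits. By Lemma III.1, no constant bound survives when the two limits are unrelated.

The proof of Lemma III.2(b) adapts the halving adversary of Azar, Naor and Rom [11].

## V. Solution for Balanced Plans

### A. Overall Approach

Each cache keeps a private FIFO queue for its own requests. The misses go to a shared *pool*, which is a chain of FIFO queues spread over all the caches. Early queues are small and live on nodes with much upload per unit of storage. Later queues are larger and are reached less often.

We need a measure of how hard a stream $\sigma$ of objects is to cache. A *link* joins an occurrence of an object to the previous occurrence of that object. A *cover* is a set of links. Its *width* is the largest number of links passing over a gap between adjacent positions. An occurrence that is not linked to an earlier one is *paid*.

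Let $f_h(\sigma)$ be the least number of paid occurrences in a cover of width at most $h$. In particular, $f_0(\sigma)=|\sigma|$.

**Lemma V.1.**

*(a) Deleting an occurrence does not increase $f_h$, and inserting one increases it by at most 1. If $\sigma'$ is obtained by repeating occurrences of $\sigma$ in place, any number of times, then $f_{h+1}(\sigma')\le f_h(\sigma)$.*

*(b) A FIFO queue of size $k>h$, started in any state and fed any subsequence of $\sigma$, has at most $f_h(\sigma)/(1-h/k)$ misses.*

*Proof.* (a) If a deleted occurrence has links on both sides, merge them. Otherwise drop its link, if it has one. If an inserted occurrence falls under a link of the same object, split that link. Otherwise pay for it. None of these operations increases the width. Linking each repetition to its predecessor adds at most 1 to the width.

(b) Let there be $N$ misses. By (a), the stream of misses has a cover of width at most $h$ with at least $N-f_h(\sigma)$ links. Two misses of one object are separated by at least $k$ other misses, so each link spans at least $k$ gaps. Hence $(N-f_h(\sigma))k\le hN$. ∎

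The reference supplies covers. We say that a set of caches holds an object if one of its members does.

**Lemma V.2.** *Let $F$ be a set of caches, $I$ an interval of epochs, and $\sigma$ a subsequence of the requests in $I$. In the reference, let $A$ count the transfers during $I$ that come from a node outside $F$ and either go to $F$ or serve a request of $\sigma$. Let $Z$ count the requests of $\sigma$ served locally outside $F$. Then*
$$f_{s(F)}(\sigma)\le A+Z+s(F).$$
*The last term can be dropped if $I$ starts with the first epoch.*

*Proof.* Link each request to the previous request in $\sigma$ for the same object, with two exceptions. Do not link it if it is counted in $Z$. Do not link it if a transfer of its object counted in $A$ has occurred since the previous request was served, including a transfer serving this request.

A linked request is served by a member of $F$, and its object has not entered $F$ since the previous request. So $F$ held the object along the whole link, and the width is at most $s(F)$.

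A paid request is counted in $Z$, or is charged to its own transfer in $A$, or is the first request for an object that $F$ held when $I$ began. ∎

Take $F=\{C_j\}$ and apply Lemma V.1(b). For $\eta>0$, a FIFO queue of size at least $(1+1/\eta)s_j$, fed any subsequence of the requests at $C_j$, satisfies
$$\text{misses in epoch } e\ \le\ (1+\eta)(\hat d_{je}+s_j).\tag{1}$$

### B. $\tau$-Constrained Slots

Fix weights $w_i\ge s_i+u_i$. Divide $C_i$ into $s_i$ *slots*, each with *budget* $\tau_i=\lceil w_i/s_i\rceil$. List the $S$ slots by non-increasing budget, keeping those of one cache together, and let $t_r$ be the budget of slot $r$. For real $x\ge0$ define the non-increasing functions
$$T(x)=\sum_{r>x}t_r,\qquad V(x)=S+T(x).$$

Let $F_x$ be the set of caches whose slots all lie among the first $2x$. A cache outside $F_x$ has its last slot at some position $z>2x$. So at least $\min\{s_i,z-x\}\ge s_i/2$ of its slots lie beyond $x$. Therefore
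$$s(F_x)\le2x,\qquad \sum_{C_i\notin F_x,\ i\ge1}w_i\le2T(x).\tag{2}$$
In particular, in epoch $e$ the reference makes at most $X_e+2T(x)$ transfers from nodes outside $F_x$, the server included.

### C. The Pool

The procedure POOL has parameters $a\ge1$ and $0<\varepsilon\le1$. Put $g=\lceil6a/\varepsilon\rceil$.

**(Step 1: levels)** Set $x_0=0$. Let $x_\ell$ be the least $x\in\{1,2,4,\dots\}$ such that $V(x)\le V(x_{\ell-1})/2$ or $x\ge S$. Stop at the first $L$ with $x_L\ge S$, and set $x_{L+1}=x_L$. For $1\le\ell\le L$, level $\ell$ is a FIFO queue with $gx_\ell$ positions and *quota* $gV(x_{\ell-1})$. A new object overwrites the position of the oldest one.

**(Step 2: serving)** All levels are open at the start of an epoch. A request visits the open levels in increasing order until one holds the object. If none does, it goes to the server. The object returns through the visited levels to the requester. Each of these levels stores it if necessary and forwards it once. A level that has made its quota of forwards closes for the rest of the epoch and keeps its contents.

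**(Step 3: hosting)** Level $\ell$ lives on the slots $r$ with $x_\ell/4<r\le x_{\ell+1}$. For each such slot it reserves $13g$ unit *cells* at the slot's cache. Each of these cells has budget $\min\{t_r,\theta_\ell\}$, where $\theta_\ell=t_{\lceil x_\ell/2\rceil}$.

**(Step 4: moving)** Each position of a level is bound to its own cell. When a cell's forwards in the epoch reach its budget, the cell is *spent* until the next epoch. The position then moves, with its object, to an unbound and unspent cell of the same level.

Write $\sigma_e$ and $\sigma_I$ for the stream given to the pool during an epoch $e$ and during an interval $I$ of epochs.

**Lemma V.3.** *POOL is well defined. At $C_i$ it uses $O(as_i/\varepsilon)$ storage, and $O(aw_i/\varepsilon)$ uploads and downloads per epoch, apart from the requesters' own downloads. Suppose there are numbers $Y_e\ge0$ such that:*

*(P1) $f_{ax}(\sigma_e)\le aV(x)+Y_e$ for every epoch $e$ and integer $x\ge0$;*

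*(P2) $f_{aS}(\sigma_I)\le\sum_{e\in I}Y_e+aS$ for every interval $I$, without the last term if $I$ starts with the first epoch.*

*Then POOL makes at most $(1+\varepsilon)\sum_eY_e$ server uploads.*

*Proof.* We first show that Step 4 always finds a cell. Note that $x_1<\dots<x_L$. Also,
$$x_\ell/2<S\qquad\text{and}\qquad V(x_{\ell-1})\le2V(x_\ell/2).$$
For $x_\ell\ge2$ this follows from the minimality of $x_\ell$. For $x_\ell=1$ it follows from $V(1/2)=V(0)$.

Let $Q$ be the sum of $\min\{t_r,\theta_\ell\}$ over the slots of level $\ell$. At least $x_\ell/4$ slots satisfy $x_\ell/4<r\le\lceil x_\ell/2\rceil$, and each contributes $\theta_\ell$. Slots beyond $x_\ell/2$ contribute their full budget. Hence
$$Q\ge x_\ell\theta_\ell/4,\qquad Q\ge T(x_\ell/2)-T(x_{\ell+1}).$$

If $x_{\ell+1}<S$, then $V(x_{\ell+1})\le V(x_\ell)/2\le V(x_\ell/2)/2$, so $V(x_\ell/2)\le2Q$. Otherwise $Q\ge T(x_\ell/2)$. Every budget is at least 1, so $S\le x_\ell/2+T(x_\ell/2)$, and
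$$V(x_\ell/2)\le x_\ell/2+2T(x_\ell/2)\le4Q.$$
In both cases the quota is at most $8gQ$.

The level has at least $13gx_\ell/4$ cells, which is enough for the initial binding. Their total budget is $13gQ$. Spent cells account for at most $8gQ$ of it, and bound cells for at most $gx_\ell\theta_\ell\le4gQ$. So an unbound and unspent cell always exists.

We next bound the resources. Slot $r$ hosts at most three levels: at most one with $x_\ell<r\le x_{\ell+1}$, and at most two with $r\le x_\ell<4r$. Thus $C_i$ has at most $39gs_i$ cells.

In an epoch, each of these cells makes at most $\tau_i$ forwards and one move out. It receives at most one move in, and every other object it receives is forwarded at once. So it makes at most $\tau_i+1$ uploads and at most $\tau_i+1$ downloads. Since $s_i\tau_i\le2w_i$, the resource bounds follow.

Finally we count server uploads. Put $\delta=a/g\le\varepsilon/6$. Call an epoch *bad* if some level closes in it, and let $\ell$ be the smallest index of such a level. Let $N$ be the number of requests in the epoch that pass level $\ell-1$, or all requests if $\ell=1$. The server makes at most $N$ uploads, and $N\ge gV(x_{\ell-1})$. By (P1) and Lemma V.1(b),
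$$(1-\delta)N\le aV(x_{\ell-1})+Y_e\le\delta N+Y_e .$$
Hence $N\le Y_e/(1-2\delta)$. We also have $aS\le aV(x_{\ell-1})\le\delta N$.

In a maximal interval $I$ without bad epochs, the server uploads are the misses of level $L$, whose size is at least $gS$. By (P2) they number at most $(\sum_{e\in I}Y_e+aS)/(1-\delta)$. The term $aS$ appears only if a bad epoch immediately precedes $I$, and we charge it to that epoch. A bad epoch is then charged at most
$$N+\frac{\delta N}{1-\delta}\le\frac{Y_e}{1-3\delta}\le(1+\varepsilon)Y_e .$$
Every other epoch is charged at most $Y_e/(1-\delta)$. ∎

### D. Adding the Private Queues

Given $0<\varepsilon\le1$, put $\eta=\varepsilon/4$ and $w_i=s_i+u_i+d_i$. Algorithm LOCALPOOL keeps a private FIFO queue of size $\lceil(1+1/\eta)s_j\rceil$ at each $C_j$. It sends the misses to POOL, run with $a=4$ and accuracy $\eta$.

**Theorem V.1.** *For arbitrary limits and every reference, LOCALPOOL makes at most $(1+\varepsilon)X$ server uploads and uses $O(s_i/\varepsilon)$ storage at $C_i$. In epoch $e$, $C_i$ makes $O(w_i/\varepsilon)$ uploads and at most $O(w_i/\varepsilon)+(1+\varepsilon)(\hat d_{ie}-d_i)^+$ downloads.*

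*On $\rho$-asymmetric systems it has ratio $2+\varepsilon$ with blow-up $O(\rho/\varepsilon)$.*

*Proof.* Apply Lemma V.2 to $F_x$ and $\sigma_e$. With sums taken over the caches outside $F_x$, we have $A\le M_e+\sum\hat u_{ie}$. By (1), we also have $Z\le(1+\eta)\sum(\hat d_{ie}+s_i)$. Then (2) gives
$$f_{2x}(\sigma_e)\le S+(1+\eta)\big(X_e+2T(x)\big)\le4V(x)+(1+\eta)X_e .$$
This gives (P1) with $Y_e=(1+\eta)X_e$. Lemma V.2 applied to the set of all caches gives (P2).

So there are at most $(1+\eta)^2X\le(1+\varepsilon)X$ server uploads. The resource bounds follow from (1) and Lemma V.3. On a $\rho$-asymmetric system, $w_i\le3\rho u_i$ and $w_i\le3d_i$. Lemma III.3 then gives ratio $(1+\eta)^2+(1+\eta)\le2+\varepsilon$. ∎

## VI. Solution for Asymmetric Plans

LOCALPOOL may ask a cache to upload as much as it downloads. When $d_i$ far exceeds $u_i$, we must instead imitate the pushes of the reference without knowing where they go.

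### A. Including Broadcasts

Fix an integer $p\ge\sqrt n$ and let $q=\lceil n/p\rceil$, so that $q\le p$ and $n\le pq$. Use the weights $w_i=s_i+u_i$.

The idea is to tolerate $q$ misses on an object and then send it to everyone. If the reference used $q$ private copies to serve those requests, our $n$ copies take at most $p$ times as much room. Caches of different sizes need different broadcast rates, so we divide them into groups. The groups merge as evidence accumulates that $X_e$ is large.

Let $v_j$ be the least power of two that is at least $V(ps_j)$, and let
$$D_j=\min\{d_j+s_j,\ V(0)/n\}.$$
Algorithm BROADCASTPOOL works as follows.

**(Step 1)** Each $C_j$ has a private FIFO queue of size $12ps_j$. It also has a *buffer* holding the objects of the last $12ps_j$ broadcasts it received. A request found in neither is a *miss*. Its object is fetched through POOL, run with $a=90p$ and $\varepsilon=1$, and enters the private queue.

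**(Step 2)** At the start of each epoch, the caches with equal $v_j$ form a new *group* with that *value*. A member $C_j$ of a group of value $v$ is a *subscriber* if $v\le pD_j$.

**(Step 3)** Each group counts its subscribers' misses separately for each object. At every $q$-th such miss the object is *broadcast*: it is immediately fetched through POOL once for each subscriber of the group.

**(Step 4)** When the members of a group of value $v$ have had $11qv$ misses during its life, all groups of value at most $2v$ are replaced by one new group of value $2v$, with fresh counters.

We record three facts.

First, a group's membership is fixed during its life, and its value is at least $v_j$ for each member $C_j$.

Second, after a merge creates value $2v$, all values are at least $2v$, so the next merge creates a value of at least $4v$. Thus at most two groups in an epoch have any given value.

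Third, $\sum_j\hat d_{je}=M_e+\sum_i\hat u_{ie}\le X_e+T(0)$. So (1) with $\eta=1$ gives
$$\text{total misses in epoch } e\ \le\ 2(X_e+V(0)).\tag{3}$$

### B. Bounding the Misses of a Group

**Lemma VI.1.** *In epoch $e$, a group of value $v\ge X_e$ has at most $10qv$ misses.*

*Proof.* Consider first the members that are not subscribers. If $V(0)<nv/p$, then (3) bounds all misses by $2v+2qv\le4qv$. Otherwise each non-subscriber has $d_j+s_j<v/p$, and (1) bounds their misses by $2(X_e+nv/p)\le4qv$.

Let $N$ be the number of subscriber misses. It remains to show that $N\le6qv$.

Put $y=p\min_j s_j$, with the minimum over the group, and let $F=F_y$. Then $V(y)\le v$. In the rest of the proof, "holds" refers to the reference. We place the algorithm's handling of each request just after the moment at which the reference serves it.

An *injection* of $o$ is a reference transfer of $o$ in this epoch from a node outside $F$. We also count one injection at the start of the epoch for each object then held by some cache. By (2), the number of injections is at most
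$$X_e+2T(y)+S\le3v.$$

The *window* of a miss $(j,o)$ runs from the latest injection of $o$ to the moment at which the reference serves the request. Such an injection exists, possibly the serving transfer itself. An object can enter $F\cup\{C_j\}$ only by an injection. Hence
$$F\cup\{C_j\}\text{ holds } o \text{ at all times inside the window.}\tag{4}$$
We divide the subscriber misses into three types.

*Type 1: the group did not broadcast $o$ in the window.* At most $q$ subscriber misses of $o$ follow an injection before $o$ is broadcast. So there are at most $3qv$ misses of this type.

*Type 2: not of type 1, and $C_j$ missed $o$ earlier in the window, during the group's life.* Consider the sequence of the $N_j$ misses of $C_j$ during the group's life. Link each miss of type 2 to the previous miss of its object.

By (4), these links have width at most $2y+s_j\le3ps_j$. Each spans at least $12ps_j$ gaps, because its object left the private queue. So there are at most $N_j/4$ links. Summing over subscribers gives at most $N/4$ misses of type 2.

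*Type 3: all other subscriber misses.* The group's last broadcast of $o$ before the miss lies in the window. Since $o$ has left the buffer of $C_j$, the group has made at least $12ps_j$ broadcasts since then. Charge $1/(12ps_j)$ to each of them.

Fix a broadcast $z$ and an object $o$. If a miss of $o$ charges $z$, then no broadcast or injection of $o$ lies between $z$ and that miss. So at most $q$ misses of $o$ charge $z$. They occur at distinct caches, since a second one at the same cache would be of type 2.

Now apply (4) at the time of $z$. The set $F$ holds at most $2y$ objects, and misses of these objects charge $z$ at most $2y\cdot q/(12y)=q/6$. For any other miss $(j,o)$ charging $z$, the cache $C_j$ itself holds $o$. Such misses charge at most
$$\sum_j \frac{s_j}{12ps_j}\le \frac{q}{12}.$$
Each broadcast is therefore charged at most $q/4$. There are at most $N/q$ broadcasts, so at most $N/4$ misses are of type 3.

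Altogether $N\le3qv+N/2$, which gives $N\le6qv$. ∎

### C. Feeding the Pool

**Theorem VI.1.** *Let $p\ge\sqrt n$ be an integer and $q=\lceil n/p\rceil$. For arbitrary limits and every reference, BROADCASTPOOL makes at most $180qX$ server uploads and uses $O(ps_i)$ storage at $C_i$. In epoch $e$, $C_i$ makes $O(p(s_i+u_i))$ uploads and at most $O(p(s_i+u_i+d_i))+2(\hat d_{ie}-d_i)^+$ downloads.*

*If $s_i\le u_i\le d_i$ for all $i$, it has ratio $182q$ with blow-up $O(p)$.*

*Proof.* A group of value $v$ makes at most $11v$ broadcasts. Cache $C_j$ subscribes only to groups of value at most $pD_j$. Values are powers of two, and each occurs at most twice. So $C_j$ receives at most $44pD_j$ broadcasts per epoch. Together with (1) and Lemma V.3, this gives the resource bounds.

We verify (P1) and (P2) with $Y_e=90qX_e$. For $x=0$, inequality (3) and $\sum_jD_j\le V(0)$ give
$$|\sigma_e|\le2(X_e+V(0))+44pV(0)\le aV(0)+Y_e .$$

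For $x\ge1$, call $C_j$ *large* if $ps_j\ge x$ and *small* otherwise. A large cache starts in a group of value less than $2V(x)$. By Lemma VI.1, only a group of value less than $X_e$ can trigger a merge. So every merged group has value less than $2X_e$.

Put $\mu=\max\{V(x),X_e\}$. Every group containing a large cache has value less than $2\mu$, so these values sum to at most $8\mu$. The large caches therefore have at most $88q\mu$ misses.

Let $F'$ consist of $F_x$ and all small caches. Then $s(F')\le2x+nx/p\le(q+2)x$. Apply Lemma V.2 to $F'$ and the stream of misses at small caches. Here $Z=0$ and $A\le X_e+2T(x)$. This stream therefore has a cover of width at most $(q+2)x$ with at most $X_e+2V(x)$ paid occurrences.

We obtain $\sigma_e$ by inserting the misses at large caches and then repeating occurrences in place for the broadcasts. By Lemma V.1(a),
$$f_{(q+3)x}(\sigma_e)\le X_e+2V(x)+88q\mu\le90q\,(V(x)+X_e).$$
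Since $q+3\le a$ and $90q\le a$, this proves (P1).

For (P2), apply Lemma V.2 to the set of all caches and the misses in $I$. Then add the repetitions, which raises the width to at most $S+1\le aS$.

Lemma V.3 now bounds the server uploads by $180qX$, and Lemma III.3 gives the ratio. ∎

The two algorithms and the lower bounds combine into the main result.

**Theorem VI.2.** *There is an absolute constant $\kappa$ such that, for all $n,\rho,b\ge1$, the best ratio on $\rho$-asymmetric systems satisfies*
$$R(n,\rho,b)=\begin{cases}\infty & \text{if } b\le\min\{\rho,\sqrt n\}/16,\\[2pt] \Theta(n/b) & \text{if } \kappa\sqrt n\le b\le\min\{\rho,n\}/16,\\[2pt] O(1) & \text{if } b\ge\kappa\min\{\rho,n\}.\end{cases}$$
*This holds for both deterministic and randomized algorithms.*

*Proof.* The lower bounds are Lemma III.1. For the middle case, use Theorem VI.1 with $p=\Theta(b)$. For the last case, use Theorem V.1 with $\varepsilon=1$ if $\rho\le n$, and Theorem VI.1 with $p=n$ otherwise. ∎

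## VII. Conclusions

For plans with $s_i\le u_i\le d_i$, the worst-case value of knowing the future depends on how asymmetric the plans are. When upload and download limits are comparable, a constant blow-up replaces any forecast at a cost factor of $2+\varepsilon$. As the limits move apart, the required blow-up grows linearly in $\rho$ until it reaches order $\sqrt n$.

Three questions remain open:

1. Can the constants be made small enough for deployment?
2. What is the right blow-up when $u_i$ far exceeds $d_i$? This case resembles weighted $k$-server with extra servers [12].
3. Do the guarantees survive when end-nodes fail or leave without notice?

## Appendix

We write the parameters of a cache as $(s,u,d)$. In all constructions $u_0=0$, and prices are 1 unless stated otherwise. Each construction can be repeated indefinitely, so additive constants do not help the algorithm. When requests are random, averaging over them gives a fixed bad sequence.

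### A. Proof of Lemma III.1

Take $N$ *clients* $(1,1,K)$, one *relay* $(1,NK,NK)$, and $m\le N$ objects. An epoch has $K$ rounds. In a round, each client in turn requests an independent, uniformly random object.

Before each round, the offline schedule brings the $m$ objects to the relay one at a time. The relay passes each object to the clients that are about to request it. All requests are then local, and the relay and clients stay within their limits. The schedule only needs a source for the relay's $mK$ downloads per epoch.

For the online algorithm, call a request *hard* if neither its client nor the relay holds the object when the request is revealed. This has probability at least $1-2b/m$. Before a hard request is served, its client must download the object, and some node other than the relay must upload it.

In parts (a) and (b), take $K=\lfloor\rho\rfloor\ge8b$ and $m=\lceil4b\rceil\le5b$. An epoch then has at least $NK/2$ hard requests in expectation. The clients have at most $bN\le NK/8$ free uploads.

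(a) Let $N=n-2$ and add a *library* $(m,mK,mK)$. The offline schedule fills the library once and uses it as the relay's source. It pays $m$ in total, however many epochs there are.

The online library has $bmK\le5b^2K\le NK/8$ free uploads per epoch. So the online algorithm pays at least $NK/4$ per epoch in expectation, and no ratio is finite.

(b) Let $N=n-1$ and use the server as the source. The offline cost per epoch is $mK\le5bK$. The expected online cost per epoch is at least $3NK/8$.

(c) Let $N=n-1$, give the clients parameters $(1,1,1)$, and take $m=K=\lceil\sqrt N\rceil$. With the server as the source, the offline cost per epoch is at most $NK+mK$. The online algorithm pays for both the uploads and the downloads of hard requests. Its expected cost per epoch is at least
$$2\big((1-2b/m)NK-bN\big).$$
The quotient of the two bounds tends to 2. ∎

### B. Proof of Lemma III.2

(a) Put $K=4b$ and $m=2bK$. Take a library $(m,1,1)$, a client $(K,K,K)$, and $m$ objects. A cycle consists of $K$ epochs without requests, followed by one epoch in which the client makes $K$ independent uniform requests.

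The offline schedule fills the library once. It then sends the client one needed object in each quiet epoch, and never pays again.

Online, each request misses at the client with probability at least $1/2$. So in the last epoch of a cycle, the library and the server make at least $2b$ uploads in expectation. Only $b$ of them are free.

(b) Put $h=8(b+1)$, $k=2^h$, $B=12bk$ and $U=PB^{3k}$, where $P$ is any positive integer. Take *helpers* $(B^i,U,B^{3k-i})$ for $1\le i\le k$, and one client $(1,kU,kU)$. Excess downloads have price $U$.

Each epoch has $h$ rounds and starts with the interval $J=[1,k]$ of helpers. A round with $J=[x,y]$ uses $B^{3k-y}$ objects, split into batches of size $B^x$. The client treats the batches one after another. It makes the same number of passes over each batch, for a total of $|J|U/2$ requests. Then $J$ is replaced by whichever half has more online uploads so far in the epoch.

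The offline schedule divides the batches evenly among the helpers of the discarded half. All limits hold, and it pays at most $hB^{3k}$ per epoch.

Suppose the online algorithm pays less than $U/4$ in some epoch. Then it exceeds no download limit, and the server makes fewer than $U/4$ uploads. Consider a round with $J=[x,y]$.

- Over the whole epoch, the helpers above $y$ hold at most $\sum_{i>y}b(s_i+d_i)\le4bB^{3k-y-1}$ distinct objects. These account for at most a fraction $4b/B$ of the round's requests.
- At the start of a pass, the client and the helpers below $x$ hold at most $2bB^{x-1}$ objects. These account for at most a fraction $2b/B$ of the pass.

Every other request forces an upload of its object, during its pass, by the server or by a helper in $J$. Since $6b/B\le1/2$, there are at least $|J|U/4$ such uploads in the round. As $|J|\ge2$, the average upload over $J$ rises by at least $U/8$. Passing to the heavier half does not lower this average.

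After $h$ rounds some helper has made at least $(b+1)U$ uploads. This costs at least $U$, which is a contradiction. Hence the algorithm pays at least $U/4$ in every epoch, and its ratio is at least $P/(4h)$. Since $P$ is arbitrary, the claim follows. ∎
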